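\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}{\mathsf{MC}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\on}{\{-1,1\}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\proj}{\mathrm{proj}}

\title{Private Learning in One Shuffle Round Is Exponential in the Dropout Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shuffle model of differential privacy, users send anonymous messages to an untrusted server. A protocol is $\beta$-robust if it remains private when a $\beta$ fraction of the users drop out or collude with the server. Learning in one round has been understood only at two extremes. For $\beta=0$ one round can emulate a trusted curator, while for $\beta=2/3$ learning parities takes exponentially many users. The lower bound arguments say nothing once $\beta$ is below the target error $\alpha$. This leaves open whether a small dropout rate can be tolerated cheaply.

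We determine the price of robustness. In the worst case over classes $C$, the number of users needed for one-round PAC learning is $|C|^{\Theta(\min\{1,\beta/\alpha\})}$, up to polynomial factors. The lower bound rests on the connection between interaction and margin complexity found by Daniely and Feldman. It shows that at any constant dropout rate even weak learning of halfspaces or decision lists needs exponentially many users, although both classes are easy for interactive locally private algorithms. The upper bound is a robust one-round implementation of the exponential mechanism, built from random subspaces. Both bounds also hold for secure aggregation and for one-round protocols with an arbitrary trusted setup.
\end{abstract}

\section{Overview}
We study a server that wants to learn from $n$ users, each of whom holds one example drawn from an unknown distribution and none of whom trusts the server. In the shuffle model \cite{BEM17,CSU19,EFM19} each user turns their example into a collection of messages. The server receives all the messages in random order, and what it sees must be differentially private. Users are protected by each other's messages, so privacy can be lost if some users go offline or reveal their messages to the server. A protocol is therefore called \emph{$\beta$-robust} if it is private whenever at most $\beta n$ users do so \cite{BCJM21}. We consider protocols with a single round, since avoiding interaction is a main attraction of the model. Section~\ref{sec:prelims} has the formal definitions.

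Our task is distribution-independent PAC learning of a class $C$ of Boolean functions with error $\alpha$. A trusted curator can do this privately with $\poly(\log|C|,1/\alpha)$ examples by using the exponential mechanism \cite{MT07,KLN11}. Two rounds of shuffling can emulate the curator as long as a majority of the users is honest \cite{BHNS20}. One round can do so if all the users are honest \cite{BEGI25}. On the other hand, one-round protocols with $\beta=2/3$ need $|C|^{\Omega(1)}$ users to learn parities \cite{CU21,NY21}.

These results leave out the natural case of one round in which most, but not all, of the users are honest. The known lower bounds pad the data with dummy inputs, enough of them to form an honest set on their own. The hard part of the distribution then has mass less than $\beta$, and a learner with error $\alpha>\beta$ can ignore it. For instance, they do not rule out a protocol that tolerates $1\%$ of dropouts and learns every class with error $10\%$ from $\poly(\log|C|)$ users. They also all pass through the pan-private streaming model, so they cannot apply to a class that is learnable in that model. Balcer, Cheu, Joseph and Mao \cite{BCJM21} point out this second obstacle and ask for a lower bound that overcomes it.

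\subsection{Our results}
We show that the cost of robustness is governed by the ratio
\[
\kappa \doteq \min\{1,\beta/\alpha\}.
\]
Our lower bound is stated in terms of the margin complexity $\mc(C)$, the reciprocal of the best margin with which a single Euclidean embedding of the domain realizes all of $C$ by halfspaces. For a class $C$ over $X$, let $C^{\oplus m}$ be the class of all functions $F$ on $\{*\}\cup([m]\times X)$ of the form
\[
F(*)=1,\qquad F(j,x)=\sigma_j f_j(x),\qquad\text{where } f_j\in C \text{ and } \sigma_j\in\on .
\]

\begin{thm}\label{thm:lower}
Let $\alpha\in(0,1/6]$, $\beta\in(0,1]$ and $m=\lceil 108\alpha/\beta\rceil$. Assume that a $\beta$-robust $(\eps,\delta)$-private one-round shuffle protocol with $n$ users and $\delta\le 1/(2n)$ PAC learns $C^{\oplus m}$ with error $\alpha$. Then
\[
n\ge \frac{\mc(C)}{2e^\eps}.
\]
The same bound holds if the protocol only achieves expected error $1/2-\zeta$ for some $\zeta>0$, and $m=\lceil 1/(\zeta\beta)\rceil$.
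\end{thm}

Many standard classes on $d$ variables contain the $m$-fold sum of the same class on $\Omega(d/m)$ variables. For those whose margin complexity is $2^{\Omega(d)}$ the bound becomes $2^{\Omega(\kappa d)}$. Our second result is a protocol showing that this dependence on $\kappa$ is the right one.

\begin{thm}\label{thm:upper}
Let $C$ be a class over a finite domain $X$, and let $\alpha\in(0,1/2]$, $\eps,\delta\in(0,1]$ and $\beta\in[0,1]$. There is
\[
n_0=|C|^{O(\kappa)}\cdot\poly\big(\log|C|,\ \log|X|,\ 1/\alpha,\ 1/\eps,\ \log(2/\delta)\big)
\]
such that for every $n\ge n_0$ some $\beta$-robust $(\eps,\delta)$-private one-round shuffle protocol with $n$ users learns $C$ with error $\alpha$, even agnostically.
\end{thm}

Thus a dropout rate of $\alpha/\log|C|$ can always be tolerated with polynomially many users. Both theorems concern only the number of users. The lower bound allows unlimited communication and computation, and our protocol is not efficient in either respect.

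\paragraph{Techniques:}
Daniely and Feldman \cite{DF19} showed that non-interactive locally private learning requires small margin complexity. Their idea is that only the label-dependent part of a query can tell a target $f$ from $-f$. If a collection of queries fixed in advance does this for every distribution, then these parts form an embedding with a large margin.

A shuffle protocol has no fixed collection of queries. What it reveals about one user depends on the data of all the others. Robustness, however, lets us remove any $\beta n$ users from consideration. We split the distribution into independent blocks, each of mass less than $\beta$. To bound what is revealed about a user, we remove the other users in the same block. The remaining users act as a local randomizer for that user, and this randomizer is independent of the block's target. The margin argument then hides the sign of every block. No dummy inputs are needed, since each block is padded by the other blocks.

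For the upper bound we run the exponential mechanism by rejection sampling. A public list contains random hypotheses with random thresholds, and the output is the first hypothesis whose noisy score reaches its threshold. Each user encodes their votes as a random subspace, and the server sees only the sum of these subspaces. We choose the dimensions so that a score reaching its threshold erases everything later in the list. A score that misses its threshold by more than $2\beta n$ leaves no trace. Privacy is thus spent only on the first success and the near misses before it. The thresholds have an exponential distribution, which keeps the number of near misses at about $|C|^{O(\beta/\alpha)}$.

\paragraph{Corollaries:}
Known bounds on margin complexity give the following.

\begin{cor}\label{cor:classes}
Let $\eps=1$, $\delta=1/(2n^2)$ and $\alpha\le 1/6$. Up to factors polynomial in $d/\alpha$, the number of users that a $\beta$-robust one-round shuffle protocol needs for PAC learning over $\zo^d$ with error $\alpha$ is
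\begin{enumerate}
\item $2^{\Theta(\kappa d)}$ for parities;
\item between $2^{\Omega(\kappa d)}$ and $2^{O(\kappa d^2)}$ for halfspaces;
\item between $2^{\Omega((\kappa d)^{1/3})}$ and $2^{O(\kappa d\log d)}$ for decision lists.
\end{enumerate}
\end{cor}

The first item shows that the exponent in Theorem~\ref{thm:upper} is optimal up to a constant factor. For constant $\alpha$, polynomially many users can learn parities exactly when $\beta=O(\log d/d)$. For decision lists they suffice when $\beta=O(1/d)$ and do not suffice when $\beta=\omega(\log^3 d/d)$.

Halfspaces and decision lists are learnable from polynomially many examples by sequentially interactive locally private algorithms, and hence by pan-private ones. So for every constant $\beta>0$ our lower bounds separate one-round robust shuffle privacy from these models exponentially, as asked for in \cite{BCJM21}. Section~\ref{sec:setup} extends both theorems to secure aggregation and to protocols in which a trusted dealer hands out correlated randomness in advance.

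\subsection{Related work}
Robust shuffle privacy was defined by Balcer et al.\ \cite{BCJM21}, who also introduced the padding reduction to pan-privacy \cite{DNP10}. Cheu and Ullman \cite{CU21} combined this reduction with a hybrid argument to prove exponential lower bounds for selection and agnostic learning of parities. Nissim and Yan \cite{NY21} extended the latter to the realizable case, and the same route has recently been used for sparse linear models \cite{ZTD26}. These learning bounds are stated for $\beta=2/3$. Our Lemma~\ref{lem:hybrid} is a relative of their hybrid argument. The difference is that the conditioning never involves another user from the hard distribution, which is what keeps the resulting queries non-adaptive.

Without any robustness assumption, Chen et al.\ \cite{CGKM21} show that learning parities with $k$ messages per user needs $\Omega(2^{d/(k+1)})$ users. This is vacuous for $k\ge d$. Beimel et al.\ \cite{BHNS20} separate one round from two by a task designed for that purpose. Bitansky et al.\ \cite{BEGI25} prove their result for $\beta=0$ by constructing statistically secure additive randomized encodings, a notion due to Halevi et al.\ \cite{HIKR23}. It is well known that in a one-round protocol a coalition can re-evaluate the output on every choice of its own inputs \cite{HLP11,BGI14}. For this reason even an ideal one-round implementation of a private algorithm need not be private against a coalition. Our protocol does not use these general constructions.

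In the local model, the need for interaction was first shown for an artificial class by Kasiviswanathan et al.\ \cite{KLN11}. It was then shown for classes of large margin complexity \cite{DF19}, and for large-margin halfspaces and convex optimization \cite{DaF20}. Lemmas~\ref{lem:prior} and~\ref{lem:local} below are the argument of \cite{DF19} in minimax form. That argument in turn uses the decomposition of queries from \cite{BF02} and the duality between margin and correlation \cite{Fel08,LS09,KS11}.

Our protocol borrows several standard ideas. Paying only for scores near a threshold is the principle of the sparse vector technique \cite{DNR09}. Rejection sampling with shared randomness is correlated sampling, which was used for private learning in \cite{GKM21}. Erasing information by adding a uniformly random group element is the usual way to compute an OR through a sum (see \cite{HIKR23}). The net in Section~\ref{sec:good} is obtained by subsampling as in \cite{BLR08}.

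\section{Preliminaries}\label{sec:prelims}
We write $[n]=\{1,\ldots,n\}$ and use $\TV$ for total variation distance. All data domains are finite. For a randomized map $R$ and a distribution $P$, we write $R(P)$ for the law of $R(z)$ when $z\sim P$.

\paragraph{Differential privacy:}
Two datasets are neighbors if they differ in one entry. A randomized map $M$ is $(\eps,\delta)$-differentially private (DP) if $\pr[M(z)\in E]\le e^\eps\pr[M(z')\in E]+\delta$ for all neighbors $z,z'$ and all events $E$ \cite{DMNS06,DKM06}. A DP map on datasets of size one is called a \emph{local randomizer}. Privacy is preserved by post-processing and by mixtures, and the parameters add up under composition. If the two laws in the inequality are each changed by at most $\xi$ in total variation, it still holds with $\delta+(1+e^\eps)\xi$ in place of $\delta$.

\begin{lem}[\cite{DKM06}]\label{lem:binomial}
There is an absolute constant $c_0$ with the following property. Let $a$ be an integer-valued function that changes by at most $1$ between neighbors, let $\eps,\delta\in(0,1]$, and let $k\ge c_0\ln(2/\delta)/\eps^2$. Then $z\mapsto a(z)+\Bin(k,1/2)$ is $(\eps,\delta)$-DP.
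\end{lem}

\paragraph{The robust shuffle model:}
A one-round shuffle protocol consists of a public random string $\rho$, randomizers $R_1,\ldots,R_n$ and an analyzer. User $i$ holds $z_i$ and sends the finite multiset of messages $R_i(z_i,\rho)$. For a set $H\subseteq[n]$ of honest users define the view
\[
V_H(z_H)\doteq\Big(\rho,\ \biguplus_{i\in H}R_i(z_i,\rho)\Big),
\]
where $\biguplus$ is the union of multisets. The output is obtained by applying the analyzer to $V_{[n]}$.

\begin{defn}[\cite{BCJM21}]
A protocol is $\beta$-robust and $(\eps,\delta)$-private if, for every value of $\rho$ and every $H$ with $|H|\ge(1-\beta)n$, the map $V_H$ is $(\eps,\delta)$-DP.
\end{defn}

The parameter used in \cite{BCJM21} is $\gamma=1-\beta$. Our lower bound needs only the weaker condition that $V_H$ is DP when the probability is also taken over $\rho$. A shuffler can add vectors without revealing anything else about them, by having users split each coordinate into many random additive shares.

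\begin{lem}[\cite{IKOS06}]\label{lem:ikos}
For every prime $q$, integers $D,n$ and $\xi>0$ there is a randomized map $\mathsf{Split}$ from $\F_q^D$ to finite multisets of messages such that the following holds for all $k\le n$ and $v_1,\ldots,v_k\in\F_q^D$. The sum $\sum_i v_i$ can be computed from $\biguplus_i\mathsf{Split}(v_i)$, and the law of this union is within total variation distance $\xi$ of a law that depends only on $k$ and $\sum_i v_i$.
\end{lem}

\paragraph{PAC learning and margin complexity:}
For a distribution $P$ on $X\times\on$ let $\err_P(h)=\pr_{(x,y)\sim P}[h(x)\ne y]$. Let $P_{f,D}$ be the law of $(x,f(x))$ for $x\sim D$. A protocol \emph{agnostically learns} $C$ with error $\alpha$ if for every $P$, when all $n$ users are honest and hold i.i.d.\ examples from $P$, its output $h$ satisfies $\err_P(h)\le\min_{f\in C}\err_P(f)+\alpha$ with probability at least $2/3$. It \emph{PAC learns} $C$ if this holds for all $P=P_{f,D}$ with $f\in C$. The output need not belong to $C$.

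\begin{defn}
The margin complexity $\mc(C)$ is the least $M$ for which there are vectors $\Psi(x)$, $x\in X$, and $w_f$, $f\in C$, in a Euclidean unit ball such that $f(x)\langle w_f,\Psi(x)\rangle\ge 1/M$ for all $f$ and $x$.
\end{defn}

\section{Lower bounds for robust one-round protocols}\label{sec:lower}
We first turn large margin complexity into a single prior over learning problems that is hard for every query.

\begin{lem}\label{lem:prior}
For every class $C$ over $X$ there is a finitely supported distribution $\pi$ over pairs $(f,D)$, with $f\in C$ and $D$ a distribution on $X$, such that for every $h\colon X\to[-1,1]$,
\[
\E_{(f,D)\sim\pi}\Big|\E_{x\sim D}[f(x)h(x)]\Big|\le\frac1{\mc(C)} .
\]
\end{lem}
\begin{proof}
Consider the game in which the minimizing player picks $(f,D)$, the maximizing player picks $h\in\on^X$, and the payoff is $(\E_D[fh])^2$. The payoff vectors of the pairs $(f,D)$ form a compact subset of a finite-dimensional space, so their convex hull is compact. By the minimax theorem there are a value $v\ge0$, a finitely supported $\pi$ and a distribution $\Phi$ on $\on^X$ such that
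\[
\E_{(f,D)\sim\pi}\big(\E_D[fh]\big)^2\le v\ \text{ for all }h\in\on^X,\qquad
\E_{h\sim\Phi}\big(\E_D[fh]\big)^2\ge v\ \text{ for all }(f,D).
\]
We claim that $\sqrt v\le1/\mc(C)$. Assume $v>0$, and define the unit vectors $\Psi(x)=(\sqrt{\Phi(h)}\,h(x))_{h}$. Fix $f\in C$. The second inequality says that every point in the convex hull of $\{f(x)\Psi(x):x\in X\}$ has norm at least $\sqrt v$. The point $w$ of least norm in this hull satisfies $\langle w,f(x)\Psi(x)\rangle\ge\|w\|^2$ for all $x$. Hence $w/\|w\|$ realizes $f$ with margin at least $\sqrt v$, which proves the claim.

The first inequality and Cauchy--Schwarz now give the lemma for $h\in\on^X$. It extends to $h\in[-1,1]^X$ because the left-hand side is convex in $h$.
\end{proof}

Fix this prior $\pi$ for the rest of the section. Under $\pi$, no fixed local randomizer can tell a target from its negation.

\begin{lem}\label{lem:local}
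For every $(\eps,\delta)$-DP local randomizer $R$ on $X\times\on$,
\[
\E_{(f,D)\sim\pi}\TV\big(R(P_{f,D}),R(P_{-f,D})\big)\le\frac{e^\eps}{\mc(C)}+\delta .
\]
\end{lem}
\begin{proof}
Let $p_z$ be the density of $R(z)$ with respect to a common measure. Fix an input $z_0$ and let $\mu$ be the law of $R(z_0)$. For outputs $w$ with $p_{z_0}(w)>0$ put $\phi_w(z)=\min\{p_z(w)/p_{z_0}(w),e^\eps\}$. The law of $R(z)$ is the measure $\phi_w(z)\,\mu(dw)$ plus a nonnegative remainder. The remainder has mass $\int(p_z-e^\eps p_{z_0})_+$, which is at most $\delta$ by privacy.

Write $\phi_w(x,y)=g_w(x)+y\,h_w(x)$, where $h_w(x)=(\phi_w(x,1)-\phi_w(x,-1))/2$. Then $|h_w|\le e^\eps$. The part $g_w$ has the same mean under $P_{f,D}$ and $P_{-f,D}$, so the two means of $\phi_w$ differ by $2\E_D[fh_w]$. Therefore
\[
\TV\big(R(P_{f,D}),R(P_{-f,D})\big)\le\E_{w\sim\mu}\big|\E_D[fh_w]\big|+\delta .
\]
Neither $\mu$ nor $h_w$ depends on $(f,D)$. Averaging over $\pi$ and applying Lemma~\ref{lem:prior} to $e^{-\eps}h_w$ finishes the proof.
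\end{proof}

The next lemma is the only place where robustness is used. It says that a robust protocol is just as blind on any sufficiently light part of the distribution, whatever the rest of the distribution is.

\begin{lem}\label{lem:hybrid}
Let $M$ denote the output of a $\beta$-robust $(\eps,\delta)$-private one-round protocol with $n$ users, on a data domain $Z\supseteq X\times\on$. Let $B$ be any distribution on $Z$, let $\lambda\in(0,1]$, and put $P^\pm_{f,D}=(1-\lambda)B+\lambda P_{\pm f,D}$. Then
\[
\E_{(f,D)\sim\pi}\TV\Big(M\big((P^+_{f,D})^n\big),M\big((P^-_{f,D})^n\big)\Big)\le\Delta,
\qquad\text{where }\ \Delta\doteq\frac\lambda\beta+\lambda n\Big(\frac{e^\eps}{\mc(C)}+\delta\Big).
\]
\end{lem}
\begin{proof}
Generate the data by first choosing a set $J\subseteq[n]$ that contains each user independently with probability $\lambda$. Users in $J$ draw from $P_{\pm f,D}$ and the others draw from $B$. By Markov's inequality, $\pr[|J|>\beta n]\le\lambda/\beta$.

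Fix $J$ with $|J|\le\beta n$, and switch its members from $P_{f,D}$ to $P_{-f,D}$ one at a time. Consider the step at which user $i$ is switched, and let $H=([n]\setminus J)\cup\{i\}$. Define $R_{J,i}(z)$ to be the view $V_H$ when user $i$ holds $z$ and the other members of $H$ hold independent draws from $B$. Since $|H|\ge(1-\beta)n$, this is an $(\eps,\delta)$-DP local randomizer. It does not depend on $(f,D)$.

Before and after the switch, the output is obtained from $R_{J,i}(z_i)$ by the same randomized map. This map draws the examples of the users in $J\setminus\{i\}$, adds their messages to the view, and runs the analyzer. It depends on $(f,D)$, but it cannot increase total variation distance. So the step changes the law of the output by at most $\TV(R_{J,i}(P_{f,D}),R_{J,i}(P_{-f,D}))$.

By Lemma~\ref{lem:local}, the expected total change over all steps is at most $|J|(e^\eps/\mc(C)+\delta)$. Averaging over $J$ and using $\E|J|=\lambda n$ gives the claim.
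\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\omega\in(0,1]$ be a parameter and put $\lambda=\omega/m$. Independently for each $j\in[m]$, draw $(f_j,D_j)\sim\pi$ and a uniform sign $\sigma_j$. The target is $F(j,x)=\sigma_jf_j(x)$. The marginal gives mass $1-\omega$ to the point $*$ and mass $\lambda D_j(x)$ to $(j,x)$. For the output $h$ let
\[
e_j=\pr_{x\sim D_j}[h(j,x)\ne\sigma_jf_j(x)],\qquad \bar e=\frac1m\sum_{j=1}^m e_j .
\]
The error of $h$ is at least $\omega\bar e$.

Fix $j$ and condition on the choices made in all other blocks. The input distribution is then $(1-\lambda)B+\lambda P_{\sigma_jf_j,D_j}$ for a fixed $B$, where we identify block $j$ with $X$. For any $h$, the values of $e_j$ for $\sigma_j=1$ and $\sigma_j=-1$ lie in $[0,1]$ and add up to $1$. So, given $(f_j,D_j)$, the expectation of $e_j$ is at least $(1-t)/2$, where $t$ is the total variation distance between the output laws for the two signs. Lemma~\ref{lem:hybrid} gives $\E[e_j]\ge(1-\Delta)/2$, and hence
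\begin{equation}\label{eq:avg}
\E[\bar e]\ge(1-\Delta)/2 .
\end{equation}

For the first statement take $\omega=6\alpha$, so that $\lambda\le\beta/18$. A PAC learner has $\bar e\le1/6$ with probability at least $2/3$, so $\E[\bar e]\le4/9$. By \eqref{eq:avg}, $\Delta\ge1/9$.

For the second statement take $\omega=1$, so that $\lambda\le\zeta\beta$. Now $\E[\bar e]\le1/2-\zeta$, and \eqref{eq:avg} gives $\Delta\ge2\zeta$.

In both cases $\Delta\ge2\lambda/\beta$. By the definition of $\Delta$, this means that
\[
\beta n\Big(\frac{e^\eps}{\mc(C)}+\delta\Big)\ge1 .
\]
Since $\beta\le1$ and $n\delta\le1/2$, we get $n\ge\mc(C)/(2e^\eps)$.
\end{proof}

\subsection{Applications}
We use the following bounds, collected in \cite[Sec.~3.1]{DF19}.

\begin{thm}[\cite{GHR92,She08,BVW07}]\label{thm:mc}
Over $\zo^d$, halfspaces have margin complexity $2^{\Omega(d)}$ and decision lists have margin complexity $2^{\Omega(d^{1/3})}$.
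\end{thm}

Parities have margin complexity at least $2^{d/2}$. Indeed, if $\Psi$ achieves margin $1/M$ and $x$ is uniform, then $\|\E[f(x)\Psi(x)]\|\ge1/M$ for each of the $2^d$ parities $f$. By Parseval's identity the squares of these norms add up to at most $1$.

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
The upper bounds follow from Theorem~\ref{thm:upper}, since the three classes have sizes $2^d$, $2^{O(d^2)}$ and $2^{O(d\log d)}$.

For the lower bounds we may assume that $\kappa d$ exceeds a large constant. Let $m=\lceil108\alpha/\beta\rceil\le109/\kappa$ and $d'=\lfloor(d/m-1)/2\rfloor=\Omega(\kappa d)$. Set aside $m$ blocks of $2d'+1$ coordinates. Map $*$ to the zero vector. Map $(j,x)\in[m]\times\zo^{d'}$ to the vector that equals $(1,x,\bar x)$ on block $j$ and is zero elsewhere, where $\bar x$ is the complement of $x$. We check that, under this map, each class on $d$ variables contains the $m$-fold sum of the same class on $d'$ variables.
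\begin{itemize}
\item For parities, multiply the parities of the blocks. The leading coordinate of block $j$ supplies the sign $\sigma_j$.
\item For halfspaces, write $\sigma_jf_j$ as the sign of a linear form in $(1,x)$ that has absolute value at least $1$ on the cube. Add up these forms and add $1/2$.
\item For decision lists, use $\bar x$ to write the list for $\sigma_jf_j$ without negated variables, and let its default rule test the leading coordinate of the block. No rule of this list fires on another block. Concatenate the lists and end with the default value $1$.
\end{itemize}
A learner for the class on $d$ variables therefore learns the $m$-fold sum. Theorem~\ref{thm:lower} and the margin bounds above complete the proof.
\end{proof}

The same embedding works with $m=\lceil1/(\zeta\beta)\rceil$. For any constants $\beta,\zeta>0$, reaching expected error $1/2-\zeta$ thus takes $2^{\Omega(d)}$ users for halfspaces and $2^{\Omega(d^{1/3})}$ users for decision lists.

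In contrast, both classes have efficient statistical query algorithms \cite{Kea98,DV04,BF15}. By \cite{KLN11} they can be learned with error $\alpha$ by an interactive $\eps$-locally private protocol that queries each of $\poly(d/(\alpha\eps))$ users once. A streaming algorithm that stores only the transcript of this protocol is pan-private \cite{AJM20}. This gives the separation stated in the overview.

\section{A robust one-round protocol for every finite class}\label{sec:upper}
We now prove Theorem~\ref{thm:upper}. Suppose first that $\beta>\alpha$, so that $\kappa=1$. Split the users into $|C|$ groups and let each group estimate the error of one function by randomized response. This is private for every $\beta$, and $O(|C|\log(2|C|)/(\alpha\eps)^2)$ users suffice. From now on we assume $\beta\le\alpha\le1/2$ and $|C|\ge2$.

Set
\[
\Lambda=\frac{24\ln(2|C|)}{\alpha},\qquad N=\lceil10e^{2\Lambda}\rceil,\qquad s=\lceil2\Lambda^2\ln(4|C|)\rceil,\qquad
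L=\Big\lceil e^{7+2\beta\Lambda}\ln\big(200\Lambda\,(2|X|)^s\big)\Big\rceil .
\]
None of these depends on $n$. We assume that $n$ is at least
\begin{equation}\label{eq:n0}
n_0=\max\Big\{\frac{8\ln(200|C|)}{\alpha^2},\ \ \Lambda^2\ln\frac{48N}\delta,\ \ \frac{2c_0L^2}{\eps^2}\ln\frac{4L}\delta\Big\}.
\end{equation}
Since $e^{2\beta\Lambda}=(2|C|)^{48\kappa}$, this has the form claimed in the theorem. Put $r=n/\Lambda$. Note that $\Lambda\ge24$ and $n\ge\Lambda^2$, so $r\ge1$.

\subsection{Selection by rejection sampling}
The public string $\rho$ consists of $N$ independent \emph{trials} $(f_j,\theta_j)$. The function $f_j$ is uniform in $C$. The threshold $\theta_j\in[2n]$ is independent of $f_j$ and satisfies
\[
\pr[\theta_j\le c]=e^{(c-2n)/r}\qquad\text{for all }c\in[2n].
\]
For each trial, a user with example $(x,y)$ prepares two bits. The first is $1$ if and only if $f_j(x)=y$. The second is a fresh private fair coin.

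For a set $H$ of honest users, let $a_f$ be the number of them whose example is labeled correctly by $f$. The number of ones among their $2|H|$ bits for trial $j$ is
\[
U_j=a_{f_j}+B_j,\qquad\text{where the }B_j\sim\Bin(|H|,1/2)\text{ are independent}.
\]
We say that trial $j$ \emph{fires} if $U_j\ge\theta_j$.

\begin{lem}\label{lem:accuracy}
Let $H=[n]$ and let the examples be drawn i.i.d.\ from $P$. With probability at least $0.97$ some trial fires, and the first such trial $j$ satisfies $\err_P(f_j)\le\min_{f\in C}\err_P(f)+\alpha$.
\end{lem}
\begin{proof}
By Hoeffding's inequality and \eqref{eq:n0}, with probability at least $0.99$ we have $|a_f/n-(1-\err_P(f))|\le\alpha/4$ for all $f\in C$. Fix a dataset with this property. The triples $(f_j,\theta_j,B_j)$ are i.i.d. Let $p_f$ be the probability that a trial fires given that its function is $f$. Let $B\sim\Bin(n,1/2)$ and $A=\E[e^{B/r}]\ge1$. Then
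\[
p_f=\E\big[\mathbf 1\{a_f+B\ge1\}\,e^{(a_f+B-2n)/r}\big],\qquad\text{so}\qquad
\tfrac12A\,e^{(a_f-2n)/r}\le p_f\le A\,e^{(a_f-2n)/r}.
\]
The lower bound holds because the event $B=0$ contributes only $2^{-n}\le A/2$ to $A$.

In particular $p_f\ge e^{-2\Lambda}/2$, so the probability that no trial fires is at most $e^{-5}<0.01$. Given that some trial fires, the function of the first one equals $f$ with probability proportional to $p_f$. The probability that this function has $a_f<\max_g a_g-\alpha n/2$ is therefore at most $2|C|e^{-\alpha\Lambda/2}=(2|C|)^{-11}<0.01$. Otherwise its error is within $\alpha/4+\alpha/2+\alpha/4$ of the optimum.
\end{proof}

The server must find the first trial that fires without seeing the counts $U_j$, of which there are far too many to release privately.

\subsection{Comparing a count with a threshold}
Let $K$ and $T$ be vector spaces over $\F_q$ with $\dim K=\ell\ge1$ and $\dim T=2n\ell$. Let $\theta\in[2n]$, and let $S\subseteq T$ be a subspace of dimension $(\theta-1)\ell$. We write $\proj$ for the projection from $T\oplus K$ onto $T$. We \emph{encode} the bit $1$ by $\ell$ independent uniform vectors from $S\oplus K$, and the bit $0$ by $\ell$ independent uniform vectors from $T\oplus K$.

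To see what this achieves, take two bits, $\ell=1$ and $\theta=2$. Then $S\oplus K$ is a plane in $\F_q^3$. If both bits are $1$, their vectors almost surely span this plane, which contains $K$. If only one bit is $1$, they span a nearly uniform plane, just as when both bits are $0$. The reason is that a uniform plane meets $S\oplus K$ in a line anyway.

\begin{lem}\label{lem:gadget}
Encode $t\le2n$ bits independently, $u$ of which are ones, and let $G$ be the span of the resulting $t\ell$ vectors. Put $\xi=4n\ell/q$.
\begin{enumerate}
\item[(a)] If $u\ge\theta$, then $\proj(G)\ne T$, and $K\subseteq G$ with probability at least $1-\xi$.
\item[(b)] If $u<\theta$, then with probability at least $1-\xi/2$ we have $G\cap K=\{0\}$ and $\dim\proj(G)=t\ell$.
\item[(c)] If $u+(2n-t)<\theta$, then the law of $G$ is within total variation distance $\xi$ of a law that does not depend on $u$.
\end{enumerate}
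\end{lem}
\begin{proof}
We use repeatedly that a uniform vector falls in a given proper subspace with probability at most $1/q$.

(a) We have $\dim\proj(G)\le(\theta-1)\ell+(t-u)\ell<2n\ell$. At least $\theta\ell=\dim(S\oplus K)$ of the vectors are uniform in $S\oplus K$. They span this space except with probability $\theta\ell/q\le\xi$.

(b) The projections of the vectors are $u\ell\le\dim S$ uniform vectors in $S$, followed by uniform vectors in $T$. There are $t\ell\le\dim T$ of them in total. So they are linearly independent except with probability $t\ell/q\le\xi/2$. Their independence implies both conclusions.

(c) Let $S'=S\oplus K$, and define
\[
\mathcal G=\big\{G\subseteq T\oplus K\ :\ \dim G=t\ell,\ \ G\cap K=\{0\},\ \ G+S'=T\oplus K\big\}.
\]
This set of subspaces does not depend on $u$. By assumption $t-u\ge2n-\theta+1$. So the number of vectors that encode zeros is at least $(2n-\theta+1)\ell$, which is the dimension of $(T\oplus K)/S'$. They span this quotient except with probability $\xi/2$. Together with (b) this gives $\pr[G\in\mathcal G]\ge1-\xi$. It remains to show that $G$ is uniform on $\mathcal G$ when conditioned on this event.

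Let $\Gamma$ be the group of invertible linear maps of $T\oplus K$ that preserve both $K$ and $S'$. Such maps preserve the uniform distributions on $S'$ and on $T\oplus K$, so the law of $G$ is $\Gamma$-invariant. It therefore suffices to show that $\Gamma$ acts transitively on $\mathcal G$.

Given $G\in\mathcal G$, choose four lists of vectors:
\begin{enumerate}
\item[(i)] a basis of $K$;
\item[(ii)] a basis of $G\cap S'$;
\item[(iii)] vectors that extend (i) and (ii) to a basis of $S'$, which is possible as $G\cap K=\{0\}$;
\item[(iv)] vectors that extend (ii) to a basis of $G$.
\end{enumerate}
Since $G+S'=T\oplus K$, the four lists together form a basis of $T\oplus K$. Also $\dim(G\cap S')=(t+\theta-2n-1)\ell$, so the lengths of the lists are the same for every $G\in\mathcal G$. For $G,G'\in\mathcal G$, the linear map that takes the lists for $G$ to the lists for $G'$ lies in $\Gamma$ and takes $G$ to $G'$.
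\end{proof}

\subsection{Few trials are close to firing}\label{sec:good}
By part (c), a trial reveals nothing unless its count comes within $2\beta n$ of its threshold or exceeds it. We now show that for most public strings, and simultaneously for all datasets, only few trials do so before one of them fires.

Given $H$ with $|H|\ge n/2$ and a dataset for $H$, call the vector $(a_f+|H|/2)_{f\in C}$ its \emph{profile}. The entry at $f_j$ is the expectation of $U_j$. We first construct a small net for the set of profiles. Let $\mathcal N$ consist of all vectors $\nu_f=k\,(b_f+1/2)$, $f\in C$. Here $k$ ranges over the points of $[n/2,n]$ of the form $n/2+ir/3$ with $i$ an integer, and $b_f$ is the accuracy of $f$ on an arbitrary tuple of $s$ labeled examples. Then
\[
|\mathcal N|\le2\Lambda(2|X|)^s\qquad\text{and}\qquad\mathcal N\subseteq[n/4,3n/2]^C .
\]

Every profile is within $r$ of some $\nu\in\mathcal N$ in every coordinate. To see this, draw $s$ examples with replacement from the dataset. By Hoeffding's inequality and the choice of $s$, with probability at least $1/2$ they satisfy $|b_f-a_f/|H||\le1/(2\Lambda)$ for all $f$. Take such a tuple and take $k$ within $r/3$ of $|H|$. The error in each coordinate is at most $\frac32\cdot\frac r3+\frac n{2\Lambda}=r$.

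For $\nu\in\mathcal N$, call trial $j$
\[
\textit{sure}\ \text{ if }\ \theta_j\le\nu_{f_j}-3r,\qquad\qquad
\textit{active}\ \text{ if }\ \theta_j\le\nu_{f_j}+3r+2\beta n .
\]
Sure trials are active. Both notions depend only on $\nu$ and $\rho$. Call $\rho$ \emph{good} if, for every $\nu\in\mathcal N$, either there are fewer than $L$ active trials or one of the first $L$ active trials is sure.

\begin{lem}\label{lem:good}
The string $\rho$ is good with probability at least $0.99$.
\end{lem}
\begin{proof}
Fix $\nu\in\mathcal N$. For every $f$ we have $1\le n/8\le\nu_f-3r\le2n$. Hence
\[
\pr[\theta_j\le\nu_f-3r]\ge e^{(\nu_f-3r-1-2n)/r},\qquad
\pr[\theta_j\le\nu_f+3r+2\beta n]\le e^{(\nu_f+3r+2\beta n-2n)/r}.
\]
Since $r\ge1$, the ratio of the first probability to the second is at least $p=e^{-7-2\beta\Lambda}$, whatever $f$ is. So, conditioned on which trials are active, each active trial is sure independently with probability at least $p$. The condition for $\nu$ fails with probability at most $(1-p)^L\le e^{-pL}\le1/(100|\mathcal N|)$. A union bound over $\mathcal N$ finishes the proof.
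\end{proof}

\subsection{The protocol}
We nest $N$ copies of the construction in Lemma~\ref{lem:gadget}, so that the space $K$ of each trial contains the spaces of all later trials. Let $\ell_j=(2n+1)^{N-j}$ for $0\le j\le N$, and let $q\ge300\ell_0/\delta$ be a prime. Define
\[
K_N=\F_q,\qquad T_j=\F_q^{2n\ell_j},\qquad K_{j-1}=T_j\oplus K_j\qquad(j=N,\ldots,1).
\]
Thus $\dim K_j=\ell_j$. Let $\proj_j$ be the projection from $K_{j-1}$ onto $T_j$, and let $S_j\subseteq T_j$ be spanned by the first $(\theta_j-1)\ell_j$ coordinates. The error terms of Lemma~\ref{lem:gadget} add up to
\begin{equation}\label{eq:xi}
\sum_{j=1}^N\frac{4n\ell_j}q\le\frac{2\ell_0}q\le\frac\delta{150}.
\end{equation}

If $\rho$ is not good, the users send nothing. Otherwise user $i$ does the following.
\begin{enumerate}
\item For each $j\in[N]$, encode the two bits of trial $j$ using the spaces $S_j,T_j,K_j$. Let $W_i\subseteq K_0$ be the span of all the vectors obtained.
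\item Form a matrix with $\ell_0$ columns drawn independently and uniformly from $W_i$.
\item Send this matrix using the map $\mathsf{Split}$ of Lemma~\ref{lem:ikos}, with error $\delta/24$.
\end{enumerate}
The analyzer computes the sum of the matrices and its column space $\widehat W$. It outputs $f_j$ for the first $j$ such that $\proj_j(\widehat W\cap K_{j-1})\ne T_j$. If there is no such $j$, or $\rho$ is not good, its output is arbitrary.

For the analysis, let $G_j\subseteq K_{j-1}$ be the span of all the vectors that honest users generate for trial $j$. Given $\rho$ and the counts $U_1,\ldots,U_N$, these spaces are independent, and $G_j$ is distributed as in Lemma~\ref{lem:gadget} with $t=2|H|$ and $u=U_j$. Let
\[
W=\sum_{i\in H}W_i=\sum_{j=1}^NG_j .
\]
A sum of independent uniform vectors from the spaces $W_i$ is uniform in $W$. So, given all the $W_i$, the sum of the honest matrices has independent columns that are uniform in $W$. In particular, this sum is a randomized function of $W$ alone.

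\begin{lem}\label{lem:correct}
The protocol agnostically learns $C$ with error $\alpha$.
\end{lem}
\begin{proof}
Let $H=[n]$, so that $t=2n$. The $\ell_0$ columns span $W$ except with probability $\ell_0/q$. Combining this with \eqref{eq:xi}, except with probability $0.01$ we have $\widehat W=W$ and the conclusion of Lemma~\ref{lem:gadget}(b) holds for every trial that does not fire. Assume this, and let $J$ be the first trial that fires.

We show by induction that $W\cap K_{j-1}=\sum_{k\ge j}G_k$ for all $j\le J$. This is clear for $j=1$. Suppose that it holds for some $j<J$. Since $\sum_{k>j}G_k\subseteq K_j$ and $G_j\cap K_j=\{0\}$,
\[
W\cap K_j=\Big(G_j+\sum_{k>j}G_k\Big)\cap K_j=(G_j\cap K_j)+\sum_{k>j}G_k=\sum_{k>j}G_k .
\]
It follows that $\proj_j(W\cap K_{j-1})=\proj_j(G_j)$ for $j\le J$. By Lemma~\ref{lem:gadget}, this space equals $T_j$ for $j<J$ and differs from $T_j$ for $j=J$. So the analyzer outputs $f_J$. By Lemmas~\ref{lem:accuracy} and~\ref{lem:good} and a union bound, the protocol succeeds with probability at least $0.95$.
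\end{proof}

\begin{lem}\label{lem:private}
The protocol is $\beta$-robust and $(\eps,\delta)$-private.
\end{lem}
\begin{proof}
There is nothing to prove if $\rho$ is not good. Fix a good $\rho$, a set $H$ with $|H|\ge(1-\beta)n\ge n/2$, and neighboring datasets $z,z'$ for $H$. Choose $\nu\in\mathcal N$ within $r$ of the profile of $z$. It is within $r+1$ of the profile of $z'$. Let $J$ be the first sure trial for $\nu$, or $J=N$ if there is none. Let $I$ be the set of active trials in $[J]$. Since $\rho$ is good, $|I|\le L$.

The set $I$ is fixed and is the same for both datasets. By Lemma~\ref{lem:binomial} and \eqref{eq:n0}, each count $U_j$ is $(\eps/L,\delta/(2L))$-DP. Hence $U_I=(U_j)_{j\in I}$ is $(\eps,\delta/2)$-DP.

We simulate $W$ from $U_I$ as follows. For $j\in I$, draw $G_j'$ from the conditional law of $G_j$ given $U_j$. For $j\in[J]\setminus I$, draw $G_j'$ from the law in Lemma~\ref{lem:gadget}(c). Output $W'=\sum_{j\le J}G'_j$.

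We compare $W'$ with $W$ on either of the two datasets. By Hoeffding's inequality and \eqref{eq:n0}, all the noise terms satisfy $|B_j-|H|/2|\le r$ except with probability
\[
2Ne^{-2r^2/n}=2Ne^{-2n/\Lambda^2}\le\delta/24 .
\]
Condition on counts for which this holds. Then $|U_j-\nu_{f_j}|\le2r+1\le3r$ for all $j$, which has two consequences.
\begin{itemize}
\item If trial $j$ is not active, then $U_j+(2n-2|H|)\le\nu_{f_j}+3r+2\beta n<\theta_j$. So Lemma~\ref{lem:gadget}(c) applies to $G_j$.
\item If trial $J$ is sure, then $U_J\ge\nu_{f_J}-3r\ge\theta_J$. So Lemma~\ref{lem:gadget}(a) applies to $G_J$. When $K_J\subseteq G_J$, all later spaces $G_j$ are contained in $G_J$, and $W=\sum_{j\le J}G_j$. If there is no sure trial, this identity holds because $J=N$.
\end{itemize}
By conditional independence of the $G_j$ and \eqref{eq:xi}, the laws of $W$ and $W'$ are within total variation distance $\delta/24+\delta/150$.

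By Lemma~\ref{lem:ikos}, the view $V_H$ is within $\delta/24$ of a randomized function of the sum of the matrices, and hence of $W$. So on both $z$ and $z'$ the view is within $\delta/8$ of one and the same post-processing of $U_I$. The privacy inequality therefore holds with additive term $\delta/2+(1+e^\eps)\delta/8\le\delta$.
\end{proof}

Lemmas~\ref{lem:correct} and~\ref{lem:private} together prove Theorem~\ref{thm:upper}.

\section{Implications for secure aggregation and trusted setup}\label{sec:setup}
One might hope to avoid the lower bound by replacing the shuffler with another primitive. We consider two such models.

In the \emph{secure aggregation} model each user sends an element of a finite abelian group, and the server receives only the sum. This is the idealized form of the primitive of \cite{BIK17}. Here the view $V_H$ consists of $\rho$ and the sum of the elements sent by $H$.

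In the \emph{trusted setup} model \cite{BGI14}, a dealer draws arbitrarily correlated strings $r_0,r_1,\ldots,r_n$ independently of the data. It gives $r_0$ to the server and $r_i$ to user $i$. Each user then sends the server one message computed from $z_i$ and $r_i$. Here $V_H$ consists of $r_0$, the strings $r_i$ for $i\notin H$, and the messages of $H$. Probabilities in the privacy inequality include the dealer's randomness.

In both models we call a protocol $\beta$-robust and $(\eps,\delta)$-private if $V_H$ is $(\eps,\delta)$-DP whenever $|H|\ge(1-\beta)n$.

\begin{cor}
Theorems~\ref{thm:lower} and~\ref{thm:upper} and Corollary~\ref{cor:classes} hold in the secure aggregation model and in the trusted setup model.
\end{cor}
\begin{proof}
The lower bound uses the model only in Lemma~\ref{lem:hybrid}. That proof needs $V_H$ to be private, and it needs the output to be obtainable from $V_H$ and the examples of the users outside $H$. Both facts hold in the two models.

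The protocol of Section~\ref{sec:upper} uses the shuffler only to add matrices, so it runs directly with secure aggregation. A dealer can provide aggregation by publishing $\rho$ and giving the users uniformly random masks that add up to zero. Given the masks outside $H$, the masked messages of $H$ are uniform subject to their sum. They therefore reveal only the sum of the honest matrices.
\end{proof}

\section{Discussion}
The worst-case cost of learning in one round passes from polynomial in $\log|C|$ to polynomial in $|C|$ as the dropout rate grows from $\alpha/\log|C|$ to $\alpha$, and the exponent is linear in the dropout rate throughout. With an honest majority a second round removes this cost \cite{BHNS20}, while no setup phase can remove it.

Our bounds match in the worst case over classes, but not for each class. For halfspaces and constant error, the largest dropout rate that allows polynomially many users is only located between about $1/d^2$ and about $1/d$. It would be interesting to find a parameter of the class that determines this rate.

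The main limitation of our protocol is its communication, which is doubly exponential in $\log|C|/\alpha$. Some growth in the number of messages is unavoidable \cite{CGKM21}, but we do not know whether the same tradeoff can be reached with communication polynomial in the number of users. We also leave open whether it can be reached with $\delta=0$.

\end{document}
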